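\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\uP}{\underline{P}}

\begin{document}

\title{To Filter or Not: An Exact Stability Condition for HARQ-Based Remote Estimation from Raw Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hybrid automatic repeat request (HARQ) lets a wireless sensor choose between a fresh packet and a more reliable copy of an old one. The known conditions under which this choice can be made optimally, with a bounded mean-squared error (MSE), are only sufficient, and they require a smart sensor that runs its own Kalman filter. We remove both restrictions. Our sensor sends raw measurements of a linear Gaussian process with arbitrary state and measurement matrices and nondegenerate noise. The HARQ error profile is arbitrary. The channel is Markov with a two-sided mixing property, which covers ergodic finite-state channels and all i.i.d.\ fading laws. Decisions use the channel states and perfect acknowledgments, but not the measured values. We give a necessary and sufficient condition for a bounded long-term MSE, with no gap at the boundary, and prove that a stationary deterministic optimal policy exists whenever it holds. The smart sensor is a special case. If retransmissions are unlimited and additional copies never raise the conditional error probability, raw measurements stabilize exactly the same detectable processes as local estimates do. In general the two limits can differ, and we give formulas for both on static and finite-state channels.
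\end{abstract}

\section{Introduction}
Wireless control of machines, vehicles and power networks relies on a remote estimator that follows a fast, often unstable, process while packets are being lost. Whether its error can be kept bounded depends on the process, on what the sensor puts in a packet, and on how the link reacts to a loss.

Huang, Liu, Li and Vucetic~\cite{huang19} brought hybrid automatic repeat request (HARQ) into this problem. Their main theorem concerns a static channel and a process with state matrix $A$. It states that a stationary deterministic policy attains the least long-term mean-squared error (MSE), and that this MSE is finite, if
\begin{equation}\label{old}
(1-\lambda')\rho^2(A)<1,
\end{equation}
where $\rho(\cdot)$ is the spectral radius and $1-\lambda'$ is the largest error probability of a retransmission. The journal version~\cite{huang20} gives a sufficient condition of the same kind for finite-state Markov channels. Later work tunes the HARQ parameters under such a condition~\cite{nadeem} or treats finite-horizon control~\cite{soleymani}. For Markov channels without retransmissions, an exact condition is given in~\cite{liu}. All these papers assume a \emph{smart sensor}, which transmits the output of a local Kalman filter, so that one decoded packet makes up for all earlier losses.

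A conventional sensor sends raw measurements, each of which reveals only part of the state. Without retransmissions, this is Kalman filtering with intermittent observations~\cite{sinopoli,mo}. Park and Sahai~\cite{park} found its critical loss probability. They showed that eigenvalues whose ratios are roots of unity, which they call eigenvalue cycles, can push it below the smart-sensor value. Marelli \emph{et al.}~\cite{marelli} extended the analysis to correlated losses and to periodic or random schedules fixed in advance. The smart-sensor value can be recovered by sampling off the regular time grid~\cite{park} or by coding across measurements~\cite{sui}.

This leads to our question: does HARQ-based estimation need a smart sensor, and what is the exact stability limit without one? The argument of~\cite{huang19,huang20} does not apply, because a decoded packet no longer resets the error covariance. The results of~\cite{park,marelli} do not apply either, because the policy now controls the sampling instants in closed loop. Each retransmission skips a sample, skipping samples can hide an unstable mode, and different modes may need different instants. Our contributions are as follows. They concern policies that do not depend on the measured values, under the noise and channel assumptions of Sec.~\ref{sec:model}.
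\begin{itemize}
\item We give a necessary and sufficient condition for a bounded long-term MSE, for any measurement matrix and any HARQ error profile. Under this condition a stationary deterministic optimal policy exists. The result contains the existence theorems of~\cite{huang19} and, for ergodic channels, of~\cite{huang20}.
\item We show that the local filter does not enlarge the stability region if retransmissions are unlimited and additional copies never raise the conditional error probability. This includes standard ARQ, which is of no use to a smart sensor~\cite{gupta} but can decide stability for a conventional one.
\item We evaluate the condition for static and finite-state channels. For static channels we find the best constant that can replace $1-\lambda'$ in \eqref{old} for all detectable processes at once.
\end{itemize}

\section{System Model}\label{sec:model}

\subsection{Dynamic Process Modeling}
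The process and its measurements obey
\begin{equation}\label{sys}
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad k\in\mathbb{N}_0,
\end{equation}
where $x_k\in\mathbb{R}^n$. The vectors $x_0$, $w_k$ and $v_k$ are mutually independent, zero-mean and Gaussian, with covariances $\Sigma_0,Q,R\succeq0$. We take $\rho(A)\ge1$, since otherwise every policy has a bounded MSE. No further structure is imposed on $A$ or $C$.

\begin{assumption}\label{as:noise}\normalfont
For some $d\ge1$, $\uP\triangleq\operatorname{Cov}(x_d\mid x_0,y_0,\dots,y_{d-1})\succ0$.
\end{assumption}
This holds with $d=1$ if $Q\succ0$, and with $d=n$ if $R\succ0$ and $(A,Q^{1/2})$ is controllable. It persists when $d$ is increased to $d'$, as one sees by conditioning also on $x_{d'-d}$.

\subsection{Wireless Channel}
The channel state $\xi_k$ is a Markov chain on a Borel space $\mathbb{X}$, with transition kernel $\Pi$ and stationary law $\nu$. We write $\Pi\phi(i)=\int\phi(j)\Pi(i,dj)$ and $\nu(\phi)=\int\phi\,d\nu$.

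\begin{assumption}\label{as:channel}\normalfont
For some $d\ge1$ and $\delta>0$, we have $\delta\nu(\cdot)\le\Pi^d(i,\cdot)\le\delta^{-1}\nu(\cdot)$ for all $i\in\mathbb{X}$.
\end{assumption}
This also persists when $d$ is increased. It holds for the static channel of~\cite{huang19}, where $\mathbb{X}$ is a single point, for every irreducible aperiodic finite chain, and for i.i.d.\ fading with any law.

\subsection{Communication Protocol}
One transmission occupies one slot and is acknowledged immediately and without error. In slot $k$ the sensor observes $\xi_k$. It then either sends $y_k$ ($a_k=0$) or repeats the packet that failed in slot $k-1$ ($a_k=1$). A success forces a new transmission in the next slot, and a new transmission discards any pending packet.

The \emph{history} of a packet is the word $h$ of channel states over which it has been sent. We write $|h|$ for its length, $\emptyset$ for the empty word, and $hi$ for $h$ followed by $i$. Given the past, an attempt fails with probability $g(h')$, independently of $\xi_{k+1}$, where $h'$ is the packet's history including the current slot. The function $g$ is any measurable map into $[0,1]$, with the convention $g(\emptyset)=1$. A limit of $L$ attempts is modeled by $g(h)=1$ for $|h|>L$. On a static channel we follow~\cite{huang19} and write $g(r)$ for the error probability after $r$ earlier attempts.

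The channel states, actions and acknowledgments form the \emph{communication history}. A policy chooses each action, possibly at random, from this history. The channel and the decoding errors do not depend on the process, so the communication history is independent of the noises in \eqref{sys}.

\section{HARQ-Based Remote Estimation}\label{sec:est}
Let $\hat x_k$ be the conditional mean of $x_k$ given the communication history and the measurements decoded before time $k$, and let $P_k$ be the conditional error covariance. It is computed with the prediction and update maps
\begin{equation}
f(P)\triangleq APA^T+Q,\qquad \kappa(P)\triangleq P-PC^T(CPC^T+R)^{\dagger}CP,
\end{equation}
where $\dagger$ denotes the pseudo-inverse. Both maps are monotone and concave in the semidefinite order, since $\kappa(P)$ is the least value of $(I-\Theta C)P(I-\Theta C)^T+\Theta R\Theta^T$ over all gains $\Theta$.

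\emph{\underline{Performance Metric and Problem Formulation.}}
For a weight $W\succeq0$ we study
\begin{equation}\label{problem}
\min_\pi\ \limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\E\left[\Tr(WP_k)\right].
\end{equation}
The MSE corresponds to $W=I$. General weights allow us to cover the smart sensor.

\emph{\underline{The Smart Sensor as a Special Case.}}
In~\cite{huang19,huang20} a packet carries a steady-state local estimate with error covariance $\bar P_0$. If the newest decoded packet is $q$ slots old, the cost is $\Tr f^q(\bar P_0)$. The difference $Q_s\triangleq f(\bar P_0)-\bar P_0$ between the local prior and posterior covariances is positive semidefinite, and telescoping gives
\begin{equation}\label{smart}
\Tr f^q(\bar P_0)=\Tr\bar P_0+\Tr\Big(Q_s\sum_{l=0}^{q-1}(A^l)^TA^l\Big).
\end{equation}
The sum in \eqref{smart} is the error covariance at age $q$ of system \eqref{sys} with $(A,C,Q,R)$ replaced by $(A^T,I,I,0)$. Up to an additive constant, the smart-sensor problem is therefore \eqref{problem} for that system with $W=Q_s$.

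That system always satisfies Assumption~\ref{as:noise}. Moreover, $(A^T,Q_s^{1/2})$ is detectable whenever $(A,Q^{1/2})$ is stabilizable, because $A^Tz=\lambda z$ implies $z^*Q_sz=(|\lambda|^2-1)z^*\bar P_0z+z^*Qz$.

\section{Performance-Optimal Policy}

\subsection{MDP Formulation}
Problem \eqref{problem} is the following Markov decision process (MDP).

1) The state at time $k$ is $s_k=(P,h,i)$. Here $i=\xi_k$, the word $h$ is the history of the pending packet (empty if there is none), and $P$ is the error covariance of $x_{k-|h|}$ given the decoded measurements. Thus $P_k=f^{|h|}(P)$.

2) Action $0$ produces $(P',h')=(f^{|h|}(P),(i))$. Action $1$ is available if $h\ne\emptyset$ and produces $(P',h')=(P,hi)$.

3) The next state is $(P',h',j)$ with probability $g(h')$ and $(f^{|h'|}(\kappa(P')),\emptyset,j)$ otherwise, where $j\sim\Pi(i,\cdot)$.

4) The one-stage cost is $c(P,h,i)=\Tr(Wf^{|h|}(P))$.

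For a smart sensor on a static channel, this state is determined by the age and the retransmission count, as in~\cite{huang19}.

\subsection{Exact Condition of Existence}
The condition has two ingredients. The first records when an unstable direction can be seen. Let $N$ be the least positive integer such that $(\lambda_1/\lambda_2)^N=1$ whenever $\lambda_1,\lambda_2$ are eigenvalues of $A$ of modulus at least one whose ratio is a root of unity. Put $F\triangleq A^N$. We call $(\mu,u)$ an \emph{unstable pair} if $Fu=\mu u$, $0\ne u\in\mathbb{C}^n$ and $|\mu|\ge1$. Its \emph{visibility set} is
\begin{equation}
S(u)\triangleq\{t\in\mathbb{N}_0: CA^tu\ne0\}.
\end{equation}
This set is $N$-periodic, i.e., it contains $t$ if and only if it contains $t+N$. Passing from $A$ to $F$ groups the eigenvalues into the cycles of~\cite{park}. All visibility sets are nonempty if and only if $(A,C)$ is detectable, since the vectors $A^tu$ span an $A$-invariant subspace on which $A^N=\mu I$.

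The second ingredient measures how quickly HARQ can deliver a measurement taken at an instant in an $N$-periodic set $S$. Let $\mathbb{H}_t(h,i)$ consist of $\emptyset$, of $hi$ if $h\neq\emptyset$, and of the one-letter word $(i)$ if $t\in S$. These options stand for letting a slot pass, repeating a useful packet, and starting a useful packet. For a horizon $T$, set $V^T_T\equiv1$ and
\begin{equation}\label{dp}
V^T_t(h,i)=\min_{h'\in\mathbb{H}_t(h,i)}\ g(h')\int V^T_{t+1}(h',j)\,\Pi(i,dj),\qquad 0\le t<T.
\end{equation}
Define
\begin{equation}\label{gamma}
b_T(i)\triangleq V^T_0(\emptyset,i),\qquad \beta_T(S)\triangleq\sup_i b_T(i),\qquad \gamma(S)\triangleq\lim_{T\to\infty}\beta_T(S)^{1/T}.
\end{equation}
Appendix~A shows that the limit exists and that $b_T$ is the least probability of delivering no such measurement in $T$ slots. The \emph{miss rate} $\gamma(S)$ is nonincreasing in $S$, and $\gamma(\emptyset)=1$. Finally, let
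\begin{equation}\label{Gamma}
\Gamma\triangleq\max_{\text{unstable pairs }(\mu,u)}\ |\mu|^{2/N}\,\gamma(S(u)).
\end{equation}

\begin{theorem}\label{thm:main}\normalfont
Let Assumptions~\ref{as:noise} and~\ref{as:channel} hold.
\begin{enumerate}
\item[(i)] If $\Gamma<1$, a deterministic policy with a bounded number of attempts per packet achieves $\sup_k\E[\Tr P_k]<\infty$ from every initial state.
\item[(ii)] If $\Gamma<1$, a stationary deterministic policy is optimal for \eqref{problem} from every initial state. The optimal cost is finite and does not depend on the initial state.
\item[(iii)] If $\Gamma\ge1$ and $(A,W^{1/2})$ is detectable, in particular if $W=I$, every policy has infinite long-term cost.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices B, C and D.
\end{proof}

\begin{remark}\normalfont
The maximum in \eqref{Gamma} has finitely many distinct terms. For given $\mu$ and $S$, an eigenvector with $S(u)\subseteq S$ exists exactly when stacking $F-\mu I$ and the matrices $CA^t$, $0\le t<N$, $t\notin S$, gives rank less than $n$. Each term involves a single direction. So although the modes compete for one link and may need different sampling instants, it suffices that each could be served on its own. The policy in part (i) achieves this by always serving the fastest mode that the receiver cannot yet reconstruct.
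\end{remark}

To compare with earlier conditions, let $\mathbb{X}$ be finite and let $\Lambda$ be the diagonal matrix with entries $\sup_{h\ne\emptyset}g(hi)$. If $S\ne\emptyset$, one may start a packet at the first instant of $S$ and keep repeating it. This gives $\beta_{T+N}(S)\le\|(\Lambda\Pi)^T\|_\infty$, so $\gamma(S)\le\rho(\Lambda\Pi)$, and we obtain the following.

\begin{corollary}\label{cor:old}\normalfont
Let Assumptions~\ref{as:noise} and~\ref{as:channel} hold, with $\mathbb{X}$ finite and $(A,C)$ detectable. If $\rho(\Lambda\Pi)\rho^2(A)<1$, the conclusions of Theorem~\ref{thm:main}(i) and (ii) hold. On a static channel this inequality is \eqref{old}.
\end{corollary}
Through \eqref{smart}, Corollary~\ref{cor:old} contains \cite[Theorem~1]{huang19} and, for ergodic channels, \cite[Theorem~3]{huang20}.\footnote{If $g(hi)$ ignores the order of the letters of $h$, as in~\cite{huang20}, then so do the value functions and the policy constructed in Appendix~C.} It shows that those conditions remain sufficient when the local filter is removed.

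\subsection{When the Local Filter Can Be Removed}
For a smart sensor every visibility set is $\mathbb{N}_0$, so $\Gamma=\rho^2(A)\gamma(\mathbb{N}_0)$. The next result identifies protocols for which raw measurements reach the same limit. Let
\begin{equation}
e_T\triangleq\sup_i\E\Big[\prod_{t=0}^{T-1}g(\xi_0,\dots,\xi_t)\ \Big|\ \xi_0=i\Big]
\end{equation}
be the worst-case probability that one packet fails $T$ times in a row.

\begin{theorem}\label{thm:mono}\normalfont
Suppose that $g(ih)\le g(h)$ for all $i\in\mathbb{X}$ and all nonempty words $h$. Then $\gamma_\infty\triangleq\lim_Te_T^{1/T}$ exists, and $\gamma(S)=\gamma_\infty$ for every nonempty periodic $S$. Hence, under Assumptions~\ref{as:noise} and~\ref{as:channel} and for detectable $(A,C)$, the long-term MSE can be bounded if and only if
\begin{equation}\label{mono}
\gamma_\infty\,\rho^2(A)<1,
\end{equation}
whether the sensor sends raw measurements or local estimates.
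\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

\begin{remark}\normalfont
Theorem~\ref{thm:mono} covers three common cases.

1) On a static channel with nonincreasing $g$, we have $\gamma_\infty=\lim_rg(r)$.

2) For standard ARQ on a finite-state channel, $\gamma_\infty=\rho(D\Pi)$, where $D$ is the diagonal matrix of loss probabilities. Then \eqref{mono} is the smart-sensor condition of~\cite{liu}. The simulations in~\cite{liu} suggested that a conventional sensor might obey the same condition. Without retransmissions this can fail~\cite{park}. With ARQ it holds for every process covered by Theorem~\ref{thm:mono}.

3) Let the power gains $\xi_k\ge0$ be i.i.d., and let decoding succeed once $\sum\psi(\xi_t)$ over the attempts reaches a level $\ell_0$. Here $\psi(i)=i$ for Chase combining and $\psi(i)=\log(1+i)$ for incremental redundancy. The Chernoff bound gives $\gamma_\infty\le\E[\exp(-s\psi(\xi_1))]$ for all $s>0$, so $\gamma_\infty\le\mathbb{P}[\xi_1=0]$. Under Rayleigh fading, \eqref{mono} therefore holds for every $A$.
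\end{remark}

\subsection{Evaluating the Miss Rate}
The hypothesis of Theorem~\ref{thm:mono} typically fails when the number of attempts is limited. The following results hold for every $g$. On a static channel, let $G_l\triangleq g(0)g(1)\cdots g(l-1)$.

\begin{proposition}\label{prop:static}\normalfont
On a static channel, every nonempty $N$-periodic set $S$ satisfies
\begin{equation}\label{cycle}
\gamma(S)=\inf\Big(\prod_{j=1}^{p}G_{t_j-t_{j-1}}\Big)^{1/(t_p-t_0)},
\end{equation}
where the infimum is over $1\le p\le N$ and $t_0<\dots<t_p$ in $S$ with $t_p\equiv t_0\pmod N$. Moreover,
\begin{equation}\label{range}
\gamma(\mathbb{N}_0)=\inf_{l\ge1}G_l^{1/l},\qquad \sup_{S}\gamma(S)=\liminf_{l\to\infty}G_l^{1/l},
\end{equation}
where the supremum is over all nonempty periodic sets. It is approached by $S=N\mathbb{N}_0$ as $N\to\infty$.
\end{proposition}
\begin{proof}
See Appendix F.
\end{proof}

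\begin{remark}\label{rem:shift}\normalfont
Let $A=aZ$, where $a\ge1$ and $Z$ is the $N\times N$ cyclic shift, and let $C=[1\ 0\ \cdots\ 0]$. Then $F=a^NI$, and the minimal visibility sets are the residue classes modulo $N$. By \eqref{cycle},
\begin{equation}\label{shift}
\Gamma=a^2\gamma(N\mathbb{N}_0)=a^2\inf_{j\ge1}G_{jN}^{1/(jN)}.
\end{equation}
So the smallest constant that can replace $1-\lambda'$ in \eqref{old} for all detectable processes with raw measurements is $\liminf_lG_l^{1/l}$. For smart sensors it is $\inf_lG_l^{1/l}$, which corresponds to restarting after a fixed number of attempts, as in~\cite{luby}.
\end{remark}

Now let $\mathbb{X}$ be finite and fix $L\ge1$. A \emph{rule} $\sigma$ assigns to each $(t,h,i)$ with $0\le t<N$ and $|h|\le L$ a word $h'\in\mathbb{H}_t(h,i)$ with $|h'|\le L$. Let $M_\sigma$ be the matrix whose row $(t,h,i)$ has the entries $g(h')\Pi(i,j)$ in the columns $(t+1\bmod N,h',j)$, $j\in\mathbb{X}$, and zeros elsewhere. Put $\gamma_L(S)\triangleq\min_\sigma\rho(M_\sigma)$. Minima of this form are familiar from risk-sensitive control~\cite{howard}.

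\begin{proposition}\label{prop:markov}\normalfont
For finite $\mathbb{X}$, $\gamma(S)=\inf_L\gamma_L(S)$. If $g(h)=1$ for $|h|>L$, then $\gamma(S)=\gamma_L(S)$, so that $\Gamma$ is determined by finitely many spectral radii.
\end{proposition}
\begin{proof}
See Appendix F.
\end{proof}

\section{Non-Retransmission Policy: A Benchmark}\label{sec:bench}
If $g(h)=1$ for $|h|\ge2$, a retransmission only wastes a slot, and it is optimal always to send the current measurement. On a static channel, \eqref{dp} then gives
\begin{equation}\label{noretx}
\gamma(S)=g(0)^{|S\cap[0,N)|/N}.
\end{equation}
Substituting \eqref{noretx} into \eqref{Gamma} recovers the critical loss probability of Park and Sahai~\cite{park}. The exponent explains the benefit of retransmission. Without it, only a fraction of the slots carry a measurement that sees a given direction. With it, such a measurement can also occupy the slots in between.

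\section{Numerical Results}
We take the process of Remark~\ref{rem:shift} with $N=3$, $Q=I$, $R=1$ and $W=I$, on four static channels. Table~\ref{tab} is computed from \eqref{old}, \eqref{range}, \eqref{shift} and \eqref{noretx}. In each of the last three columns, the MSE can be bounded if and only if $\rho^2(A)$ is strictly below the limit, which is shown rounded.

\begin{table}[h]
\centering
\caption{Limits on $\rho^2(A)$}\label{tab}
\begin{tabular}{l|c|ccc}
Error profile & Condition \eqref{old} & Raw, no retransmission & Raw, optimal & Smart, optimal\\ \hline
$g(r)=0.2$ & $5$ & $1.71$ & $5$ & $5$\\
$g(r)=0.2\cdot0.5^r$ & $10$ & $1.71$ & $\infty$ & $\infty$\\
$g(0)=0.2$, $g(1)=0.1$, two attempts & never met & $1.71$ & $3.68$ & $7.07$\\
$g(0)=0.5$, $g(1)=0.01$, then $0.4$ & $2.5$ & $1.26$ & $7.94$ & $14.14$
\end{tabular}
\end{table}

The first two rows illustrate Theorem~\ref{thm:mono}, and the second is the profile simulated in~\cite{huang19}. In the last two rows, the link works best with two attempts per packet, while a given coordinate is measured only once in three slots. This mismatch makes the local filter strictly useful. The last profile satisfies the standing assumption $g(r)<g(0)$, $r>0$, of~\cite{huang19}. There, raw measurements tolerate more than three times the value of $\rho^2(A)$ that \eqref{old} guarantees for a smart sensor.

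\section{Conclusions}
For nondegenerate noise and Markov channels with two-sided mixing, we have determined exactly when HARQ can bound the MSE of remote estimation from raw measurements, and shown that a stationary deterministic optimal policy then exists. With unlimited retransmissions and monotone combining, a local Kalman filter does not change the stability limit. Imperfect acknowledgments, hidden channel states and measurement-dependent decisions are outside our model, and we make no claim about a switching structure of the optimal policy.

\section*{Appendix A: Properties of the Miss Probability}
\begin{lemma}\label{lem:miss}\normalfont
Let $S$ be $N$-periodic. Given $\tau$ and $T$, call the measurements $y_{\tau+t}$, $t\in S\cap[0,T)$, \emph{useful}. Let $\mathcal{E}$ be the event that none of them is decoded before time $\tau+T$.
\begin{enumerate}
\item[(a)] Under any policy, the probability of $\mathcal{E}$ given the communication history up to and including $\xi_\tau$ is at least $b_T(\xi_\tau)$. A deterministic strategy that starts with a new transmission attains this value.
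\item[(b)] If $T$ is a multiple of $N$, then $b_{T+T'}\le\Pi^Tb_{T'}$ and $\beta_{T+T'}\le\beta_T\beta_{T'}$, where $\Pi^T$ is the $T$-step kernel.
\item[(c)] The sequence $\beta_T$ is nonincreasing, the limit in \eqref{gamma} exists, and $\beta_T\ge\gamma(S)^T$ for every positive multiple $T$ of $N$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) At time $\tau+t$, let $h$ be the history of the pending packet if that packet is useful, and let $h=\emptyset$ otherwise. Repeating a useful packet corresponds to $h'=hi$, and a new transmission with $t\in S$ corresponds to $h'=(i)$. Any other action cannot deliver a useful measurement and corresponds to $h'=\emptyset$. In each case, with probability $g(h')$ nothing useful is decoded and the next word is $h'$. Backward induction gives the lower bound.

To attain it, follow the minimizers of \eqref{dp}, realizing $h'=\emptyset$ by a new transmission whose outcome is disregarded. Once a tracked packet is decoded, send new packets until time $\tau+T$.

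(b) Choosing $h'=\emptyset$ in the first $T$ slots gives the first inequality. Since $\mathbb{H}_t(\emptyset,i)\subseteq\mathbb{H}_t(h,i)$, periodicity gives $V_T^{T+T'}(h,i)=V_0^{T'}(h,i)\le b_{T'}(i)\le\beta_{T'}$. Recursion \eqref{dp} is monotone and positively homogeneous, which gives the second.

(c) We have $V_T^{T+1}\le1$, so $\beta_{T+1}\le\beta_T$. By (b) and Fekete's lemma, $\beta_T^{1/T}$ converges along the multiples of $N$ to its infimum over them. Monotonicity extends the convergence to all $T$.
\end{proof}

\section*{Appendix B: Proof of Theorem~\ref{thm:main}(i)}
Let $\mathbb{U}$ be the set of eigenvalues of $F$ of modulus at least one. For $\mu\in\mathbb{U}$, put $\varrho_\mu\triangleq|\mu|^{2/N}$ and let $E_\mu$ be the spectral projection of $F$ onto the generalized eigenspace of $\mu$. It commutes with $A$. If $E_\mu z\ne0$, define
\[
u(z,\mu)\triangleq(F-\mu I)^jE_\mu z,
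\]
where $j\ge0$ is the largest integer for which this vector is nonzero. Then $(\mu,u(z,\mu))$ is an unstable pair.

We first show that $z$ is visible at almost all instants at which $u(z,\mu)$ is visible. This is a uniform density version of the Skolem--Mahler--Lech theorem on zeros of linear recurrences, a subject linked to observability under losses in~\cite{jungers}. We follow the familiar route through Szemer\'edi's theorem~\cite{szemeredi}: for every $\epsilon>0$ and every length, and for all large $T$, each subset of $\{0,\dots,T-1\}$ with more than $\epsilon T$ elements contains an arithmetic progression of that length.

\begin{lemma}\label{lem:zeros}\normalfont
For every $\epsilon>0$ there is $T_0$ such that, for all $T\ge T_0$, all $\mu\in\mathbb{U}$ and all $z\in\mathbb{C}^n$ with $E_\mu z\ne0$, the set
\begin{equation}\label{bad}
\{t\in S(u(z,\mu)):\ t<T,\ CA^tz=0\}
\end{equation}
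has at most $\epsilon T$ elements.
\end{lemma}
\begin{proof}
Take $T_0$ from Szemer\'edi's theorem for length $nN$, and suppose that \eqref{bad} has more than $\epsilon T$ elements. Then it contains $t_0+lNq$, $0\le l<n$, for some $t_0$ and $q\ge1$. So $CA^{t_0}(F^q)^lz=0$ for $0\le l<n$. By the Cayley--Hamilton theorem, $CA^{t_0}\varphi(F^q)z=0$ for every polynomial $\varphi$.

By the choice of $N$, no eigenvalue of $F$ other than $\mu$ has $q$th power $\mu^q$. Hence $E_\mu$ is also a spectral projection of $F^q$, and so it is a polynomial in $F^q$. Write $X^q-\mu^q=(X-\mu)\psi(X)$, so that $\psi(\mu)=q\mu^{q-1}\ne0$. With $u=u(z,\mu)$ and $j$ as above,
\[
(F^q-\mu^qI)^jE_\mu z=\psi(F)^ju=\psi(\mu)^ju.
\]
Thus $u=\varphi(F^q)z$ for some polynomial $\varphi$, and $CA^{t_0}u=0$. This contradicts $t_0\in S(u)$.
\end{proof}

\emph{Step 1: Parameters.} Fix $\theta\in(\Gamma,1)$. Only finitely many pairs $(\mu,S(u))$ occur, so there is a multiple $\ell$ of $N$ such that
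\begin{equation}\label{block}
\beta_\ell(S(u))\le p_\mu\triangleq(\theta/\varrho_\mu)^\ell\quad\text{for every unstable pair }(\mu,u).
\end{equation}
Note that $0<p_\mu<1$ and that $p_\mu$ decreases with $|\mu|$. Since $p_\mu\varrho_\mu^\ell<1$, we can choose $\epsilon\in(0,1)$ with $p_\mu^{1-\epsilon}\varrho_\mu^\ell<1$ for all $\mu\in\mathbb{U}$. We then choose $M$ so large that, with $T=M\ell$, every set \eqref{bad} has at most $\epsilon M/n$ elements, $(1-\epsilon)M\ge n$, and
\begin{equation}\label{eta}
\eta_\mu\triangleq M^np_\mu^{(1-\epsilon)M-n}<\varrho_\mu^{-T}\quad\text{for all }\mu\in\mathbb{U}.
\end{equation}

\emph{Step 2: The policy.} Divide time into frames of $T$ slots, and each frame into $M$ blocks of $\ell$ slots. Within a frame, count time from its start. Let $\mathcal{I}$ be the set of instants of this frame whose measurements have been decoded so far, and let
\[
\mathcal{Z}\triangleq\{z\in\mathbb{C}^n: CA^tz=0\text{ for all }t\in\mathcal{I}\}.
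\]
Call $\mu\in\mathbb{U}$ \emph{unresolved} if $E_\mu\mathcal{Z}\ne\{0\}$.

At the start of a block, select an unresolved $\mu'$ of largest modulus and a vector $z\in\mathcal{Z}$ with $E_{\mu'}z\ne0$. This \emph{target} $(z,\mu')$ is chosen as a fixed function of $\mathcal{Z}$. During the block, use the strategy of Lemma~\ref{lem:miss}(a) for the set $S(u(z,\mu'))$ and horizon $\ell$. If nothing is unresolved, send new packets. Each block starts with a new transmission, so no packet is sent more than $\ell$ times.

\emph{Step 3: One frame.} Call a block with target $(z,\mu')$ \emph{clean} if it contains no element of the set \eqref{bad} for this target. Blocks start at multiples of $N$. Hence, in a clean block, every useful measurement is taken at an instant $t\in S(u(z,\mu'))$ with $CA^tz\ne0$, and decoding it lowers $\dim\mathcal{Z}$.

The subspace $\mathcal{Z}$ only shrinks during a frame, so it takes at most $n$ nonzero values and at most $n$ targets occur. Therefore at most $\epsilon M$ blocks have a target and are not clean.

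Fix $\mu\in\mathbb{U}$. Call a block a \emph{trial} if it is clean and $\mu$ is unresolved at its start. Whether a block is a trial is known at its start, and the target of a trial has $|\mu'|\ge|\mu|$. By \eqref{block}, given the past, a trial leaves $\mathcal{Z}$ unchanged with probability at most $p_{\mu'}\le p_\mu$.

Suppose that $\mu$ is unresolved at the end of the frame. Then at least $M'=\lceil(1-\epsilon)M\rceil$ trials took place, and fewer than $n$ of them changed $\mathcal{Z}$. So some $M'-n$ of the first $M'$ trials left $\mathcal{Z}$ unchanged. There are at most $M^n$ choices of their indices, and by successive conditioning each choice has probability at most $p_\mu^{M'-n}$. Thus, whatever happened before the frame, it leaves $\mu$ unresolved with probability at most $\eta_\mu$.

\emph{Step 4: The error.} We bound the error of a suboptimal estimator, conditionally on the communication history. Suppose that the frame starting at time $\tau$ resolves $\mu$. Let $O$ and $Y$ stack $CA^t$ and $y_{\tau+t}$ over $t\in\mathcal{I}$. Since $\ker O\subseteq\ker E_\mu$, there is a matrix $\Theta$, depending only on $(\mathcal{I},\mu)$, with $E_\mu=\Theta O$ and $\Theta=E_\mu\Theta$. The error $E_\mu x_\tau-\Theta Y$ is a linear function of the noises of that frame alone. Its second moment is bounded by a constant, because there are finitely many sets $\mathcal{I}$.

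At time $k$, estimate $E_\mu x_k$ by $A^{k-\tau}\Theta Y$, using the latest completed frame that resolved $\mu$. If there is none, use the estimate $0$ and put $\tau=0$. Since $\|A^tE_\mu\|^2=O((t+1)^{2n-2}\varrho_\mu^t)$, the mean-squared error is at most $B_1(k-\tau+1)^{2n}\varrho_\mu^{k-\tau}$ for a constant $B_1$.

Let $j$ be the number of completed frames since the last one that resolved $\mu$, or the number of all completed frames if there is none. Then $k-\tau<(j+2)T$, and by Step~3 each value $j$ has probability at most $\eta_\mu^j$. The expected squared error is therefore at most
\[
B_1\varrho_\mu^{2T}\sum_{j\ge0}\big((j+2)T\big)^{2n}\big(\eta_\mu\varrho_\mu^T\big)^j,
\]
which is finite by \eqref{eta}.

The remaining component $(I-\sum_{\mu\in\mathbb{U}}E_\mu)x_k$ has stable dynamics and a bounded second moment. Summing the component estimates and taking the real part gives an estimator of $x_k$ with bounded MSE, and $\hat x_k$ is at least as good. The bound depends on the initial state only through $P_0$. In particular, it is uniform in $\xi_0$. \hfill$\square$

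\section*{Appendix C: Proof of Theorem~\ref{thm:main}(ii)}
We use the vanishing-discount method~\cite{sennott}. Combining it with concavity in the covariance is known from sensor scheduling~\cite{wu,hmedi}. The task here is to bound the relative value function although packets may be pending and no state need recur.

For $\alpha\in(0,1)$, let $J_\alpha(s)$ be the least value of $\E\sum_{k\ge0}\alpha^kc(s_k)$ from $s_0=s$. With finitely many actions and a nonnegative Borel cost, $J_\alpha$ is Borel and satisfies~\cite[Ch.~9]{bertsekas}
\begin{equation}\label{bellman}
J_\alpha(s)=c(s)+\alpha\min_a\E[J_\alpha(s')\mid s,a].
\end{equation}
Write $J_\alpha(P,i)$ for $J_\alpha(P,\emptyset,i)$. By Appendix~B,
\begin{equation}\label{crude}
(1-\alpha)J_\alpha(P,i)\le B(P),
\end{equation}
where $B(P)<\infty$ does not depend on $\alpha$ or $i$.

\emph{Step 1: Comparisons.} Under a fixed policy, the law of the communication history does not depend on the initial covariance $P$, and each $P_k$ is obtained from $P$ by composing $f$ and $\kappa$. So the cost is concave and nondecreasing in $P$, and the infimum $J_\alpha(P,i)$ inherits both properties. Next, for $h\ne\emptyset$,
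\begin{equation}\label{sandwich}
J_\alpha\big(f^{|h|}(\kappa(P)),i\big)\le J_\alpha(P,h,i)\le J_\alpha\big(f^{|h|}(P),i\big).
\end{equation}
The upper bound follows by discarding the pending packet. The state on the left is the one in which the pending measurement has been handed to the receiver. From there, any policy for $(P,h,i)$ can be imitated. While that policy repeats the old packet, send new packets and simulate the old packet's acknowledgments by private randomization. From its first new transmission onward, copy it. The receiver then always holds at least the same measurements, which proves the lower bound.

\emph{Step 2: A uniform bound.} Take $d$ for which both assumptions hold. Define the bounded functions
\[
\phi(i)\triangleq J_\alpha(0,i),\qquad \Delta(i)\triangleq J_\alpha(\uP,i)-\phi(i)\ge0.
\]
Starting from $P=0$, the covariance of $x_d$ given any subset of $y_0,\dots,y_{d-1}$ is at least $\uP$. By monotonicity and \eqref{sandwich}, $J_\alpha(s_d)\ge J_\alpha(\uP,\xi_d)$. Iterating \eqref{bellman} gives
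\begin{equation}\label{low}
\phi\ge\alpha^d\,\Pi^d(\phi+\Delta).
\end{equation}
Integrating against $\nu$ and using \eqref{crude}, we obtain
\begin{equation}\label{delta}
\nu(\Delta)\le(1-\alpha^d)\,\nu(\phi+\Delta)\le d\,B(\uP).
\end{equation}

Given $P$, choose $\vartheta\ge1$ with $f^d(P)\preceq\vartheta\uP$. Monotonicity and concavity give $J_\alpha(f^d(P),\cdot)\le\phi+\vartheta\Delta$. Send new packets for $d$ slots, so that $P_k\preceq f^k(P)$ for $k\le d$. By \eqref{sandwich},
\begin{equation}\label{up}
J_\alpha(P,\cdot)\le\sum_{k<d}\Tr(Wf^k(P))+\Pi^d(\phi+\vartheta\Delta)\le B'(P)+\Pi^d\phi.
\end{equation}
Here $B'(P)$ does not depend on $\alpha$, by \eqref{delta} and $\Pi^d\Delta\le\nu(\Delta)/\delta$.

From \eqref{crude}, \eqref{low} and \eqref{up} we have $-d\,B(0)\le\phi-\Pi^d\phi\le B'(0)$. Let $\osc\phi\triangleq\sup\phi-\inf\phi$. The bound $\Pi^d\ge\delta\nu$ gives $\osc\Pi^d\phi\le(1-\delta)\osc\phi$, and therefore
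\[
\osc\phi\le\big(B'(0)+d\,B(0)\big)/\delta.
\]
Put $m_\alpha\triangleq\inf\phi$ and $H_\alpha\triangleq J_\alpha-m_\alpha$. By Step~1 and \eqref{up},
\[
0\le H_\alpha(P,h,i)\le B'(f^{|h|}(P))+\osc\phi,
\]
so $H_\alpha(s)$ is bounded in $\alpha$ for each $s$.

\emph{Step 3: The limit.} By \eqref{crude}, there are $\alpha_l\uparrow1$ such that $(1-\alpha_l)m_{\alpha_l}$ converges to some $J^*<\infty$. The function $H\triangleq\liminf_lH_{\alpha_l}$ is Borel, finite and nonnegative. Equation \eqref{bellman} reads
\[
(1-\alpha)m_\alpha+H_\alpha(s)=c(s)+\alpha\min_a\E[H_\alpha(s')\mid s,a].
\]
Since there are at most two actions, Fatou's lemma yields
\[
J^*+H(s)\ge c(s)+\min_a\E[H(s')\mid s,a].
\]
Let $\pi^*(s)$ be the smallest minimizing action. Iterating the inequality under $\pi^*$ gives $\sum_{k<K}\E[c(s_k)]\le KJ^*+H(s_0)$, so the long-term cost of $\pi^*$ is at most $J^*$.

For any policy, the Abelian inequality for nonnegative sequences~\cite[Appendix~A]{sennott} and $J_\alpha\ge m_\alpha$ give
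\[
\limsup_{K\to\infty}\frac1K\sum_{k<K}\E[c(s_k)]\ge\limsup_{\alpha\uparrow1}\,(1-\alpha)\sum_{k\ge0}\alpha^k\E[c(s_k)]\ge J^*.
\]
Hence $\pi^*$ is optimal, with cost $J^*$ from every initial state. \hfill$\square$

\section*{Appendix D: Proof of Theorem~\ref{thm:main}(iii)}
Take an unstable pair $(\mu,u)$ with $\varrho\gamma\ge1$, where $\varrho=|\mu|^{2/N}$ and $\gamma=\gamma(S(u))$. Let $d$ be a multiple of $N$ for which both assumptions hold. There is $j_0\in\{0,\dots,N-1\}$ with $\omega\triangleq\|W^{1/2}A^{j_0}u\|^2>0$. Otherwise the span of the vectors $A^tu$ would be an $A$-invariant subspace of $\ker W$ on which $A^N=\mu I$, contrary to detectability.

\emph{Step 1: Hidden noise components.} For $\tau=d,2d,\dots$, let
\[
\zeta_\tau\triangleq x_\tau-\E[x_\tau\mid x_{\tau-d},y_{\tau-d},\dots,y_{\tau-1}],\qquad \chi_\tau\triangleq\zeta_\tau^T\uP^{-1}u.
\]
The vector $\zeta_\tau$ has covariance $\uP$ and is a linear function of the noises $w_t,v_t$ with $\tau-d\le t<\tau$. So the scalars $\chi_\tau$ are independent and zero-mean, with $\E|\chi_\tau|^2=\varsigma\triangleq u^*\uP^{-1}u$. Also, $\zeta_\tau$ is uncorrelated with $y_t$ for all $t<\tau$, and $\E[x_\tau\zeta_\tau^T]=\uP$. Hence
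\begin{equation}\label{cov}
\E[x_t\chi_\tau]=A^{t-\tau}u\quad(t\ge\tau),\qquad
\E[y_t\chi_\tau]=\begin{cases}CA^{t-\tau}u,&t\ge\tau,\\0,&t<\tau.\end{cases}
\end{equation}

Let $k=k_0+j_0$, where $k_0$ is a multiple of $N$. For each $\tau\le k_0$ as above, let $\mathcal{E}_\tau$ be the event of Lemma~\ref{lem:miss} for the set $S(u)$, starting time $\tau$ and horizon $T_\tau=k_0-\tau+N$. Note that $\tau+T_\tau>k$.

Condition on the communication history, which leaves the law of the noises unchanged. On $\mathcal{E}_\tau$, \eqref{cov} shows that $\chi_\tau$ is uncorrelated with every measurement decoded before time $k$, and hence with $\hat x_k$. The conditional expectation of $(x_k-\hat x_k)\chi_\tau$ is then $A^{k-\tau}u$. Applying Bessel's inequality to each coordinate of $W^{1/2}(x_k-\hat x_k)$ gives
\begin{equation}\label{bessel}
\Tr(WP_k)\ge\frac1\varsigma\sum_\tau\mathbf{1}_{\mathcal{E}_\tau}\|W^{1/2}A^{k-\tau}u\|^2=\frac\omega\varsigma\sum_\tau\mathbf{1}_{\mathcal{E}_\tau}\,\varrho^{k_0-\tau}.
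\end{equation}

\emph{Step 2: Probabilities.} Since $\tau\ge d$, the law of $\xi_\tau$ dominates $\delta\nu$. By Lemma~\ref{lem:miss}(b) and Assumption~\ref{as:channel}, $\beta_{T+d}\le\nu(b_T)/\delta$ for every $T$. With Lemma~\ref{lem:miss}(a) and (c), every policy therefore satisfies
\[
\mathbb{P}[\mathcal{E}_\tau]\ge\delta\,\nu(b_{T_\tau})\ge\delta^2\beta_{T_\tau+d}\ge\delta^2\gamma^{k_0-\tau+N+d}.
\]
The sum in \eqref{bessel} has $\lfloor k_0/d\rfloor$ terms and $\varrho\gamma\ge1$, so
\[
\E[\Tr(WP_{k_0+j_0})]\ge\frac{\omega\,\delta^2\gamma^{N+d}}{\varsigma}\Big\lfloor\frac{k_0}d\Big\rfloor.
\]
This holds for every multiple $k_0$ of $N$, and $\gamma>0$. Hence the averages in \eqref{problem} diverge. \hfill$\square$

\section*{Appendix E: Proof of Theorem~\ref{thm:mono}}
Let $h'_t$ be the minimizing choices in \eqref{dp} along a channel path that starts at $\xi_0=i$ with $h=\emptyset$. Then $b_T(i)=\E\prod_{t<T}g(h'_t)$. Each $h'_t$ is empty or a suffix of $(\xi_0,\dots,\xi_t)$, so the hypothesis gives $g(h'_t)\ge g(\xi_0,\dots,\xi_t)$. Hence $\beta_T(S)\ge e_T$.

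If $S\ne\emptyset$, its first element is less than $N$. Starting a packet at that instant and repeating it gives $\beta_{T+N}(S)\le e_T$. Taking $T$th roots in
\[
\beta_{T+N}(S)\le e_T\le\beta_T(S)
\]
shows that $e_T^{1/T}\to\gamma(S)$.

For detectable $(A,C)$, all visibility sets are nonempty, so $\Gamma=\gamma_\infty\rho^2(A)$. The same value is obtained for the system that represents the smart sensor in Sec.~\ref{sec:est}. Assumption~\ref{as:noise} implies that $(A,Q^{1/2})$ is controllable, so that system meets the detectability requirement of Theorem~\ref{thm:main}(iii). Theorem~\ref{thm:main} now gives the claim for both sensors. \hfill$\square$

\section*{Appendix F: Proofs of Propositions~\ref{prop:static} and~\ref{prop:markov}}
\begin{proof}[Proof of Proposition~\ref{prop:static}]
On a static channel, \eqref{dp} says that $\beta_T(S)$ is the least product $\prod_jG_{l_j}$ over families of disjoint intervals in $[0,T)$ that start in $S$, where $l_j$ are their lengths. Repeating a sequence $t_0<\dots<t_p$ periodically shows that $\gamma(S)$ is at most each term of \eqref{cycle}, for any $p$.

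Conversely, let $T$ be a positive multiple of $N$. Take an optimal family, which may be assumed nonempty, with starting points $t_0<\dots<t_{p-1}$, and put $t_p=t_0+T$. Since $G_l$ is nonincreasing, $\prod_jG_{t_j-t_{j-1}}\le\beta_T(S)$. Letting $T\to\infty$ proves \eqref{cycle} without the restriction $p\le N$.

If $p>N$, two of $t_0,\dots,t_{p-1}$ are congruent modulo $N$. Cutting out the part between them splits the sequence into two shorter admissible ones. The original value is a weighted geometric mean of their values, so one of them is at least as good. Hence $p\le N$ suffices.

Taking $N=1$ gives the first identity in \eqref{range}. For the second, $\beta_{l+N}(S)\le G_l$ gives $\gamma(S)\le\liminf_lG_l^{1/l}$, while \eqref{cycle} gives $\gamma(N\mathbb{N}_0)\ge\inf_{l\ge N}G_l^{1/l}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:markov}]
Every rule is feasible in \eqref{dp}. So $\beta_k(S)\le\|(M_\sigma)^k\|_\infty$ for all $k$, and $\gamma(S)\le\gamma_L(S)$.

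Conversely, let $\theta>\gamma(S)$, and choose a multiple $\ell$ of $N$ and a number $p>0$ with $\beta_\ell(S)\le p<\theta^\ell$. Suppose that $L\ge\ell$, or that $g(h)=1$ for $|h|>L$. In either case $b_\ell$ is attained using only words of length at most $L$. In the second case this is because a longer word can be replaced by $\emptyset$ without changing the value.

Define $\phi_0=0$ and $\phi_{k+1}=\mathbf{1}+\theta^{-1}\min_\sigma M_\sigma\phi_k$. The minimum is entrywise and is attained by a single rule, since rows are chosen independently. The sequence $\phi_k$ is nondecreasing, and for any rules $\sigma_0,\sigma_1,\dots$,
\[
\phi_k\le\sum_{j<k}\theta^{-j}M_{\sigma_0}\cdots M_{\sigma_{j-1}}\mathbf{1}.
\]
For a given row, choose rules that wait until $t\equiv0\pmod N$ and then repeat the optimal $\ell$-slot strategy. The $j$th term in that row is at most $\theta^{-j}p^{\lfloor j/\ell\rfloor-1}$, which is summable. So $\phi_k$ converges to a finite vector $\phi\ge\mathbf{1}$, and $\phi=\mathbf{1}+\theta^{-1}M_\sigma\phi$ for some rule $\sigma$. Then $M_\sigma\phi\le\theta\phi$, which gives $\rho(M_\sigma)\le\theta$. Letting $\theta\downarrow\gamma(S)$ proves both claims.
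\end{proof}

\end{document}
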